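# A Short Proof of Global Convergence for the Memoryless Non-quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiao, Yu and Chen proved that their memoryless non-quasi-Newton method with Wolfe line search converges globally when the objective is uniformly convex on a bounded level set containing the steps. For objectives that are only convex, with Lipschitz gradient, on a bounded level set, they proved convergence of a hybrid with the Perry–Shanno method. We obtain both theorems from one elementary inequality: if the gradients stayed away from zero, the squared cosine of the angle between the search direction and the negative gradient would eventually double at every step. The proof also shows that the original method, without hybridization, converges under the assumptions of the second theorem.

**Keywords** memoryless non-quasi-Newton method; Perry–Shanno method; Wolfe line search; global convergence.

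**MR(2000) Subject Classification** 65K10; 90C30

## 1. Introduction

This note concerns the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$.

Memoryless quasi-Newton methods for (1.1) go back to Perry [2] and Shanno [3]. Jiao, Yu and Chen [1] introduced a variant that also uses function values. They proved $\liminf\|g_k\|=0$ for this variant on uniformly convex functions [1, Theorem 3.3], and for a hybrid method on convex functions [1, Theorem 4.2]. Their proof bounds the traces of the update matrix and its inverse, bounds the product of the steplengths from below, and applies the arithmetic–geometric mean inequality. For the hybrid method it is repeated after a case analysis of the switching rule.

For uniformly convex functions there is a shorter standard route: bound the condition numbers of the matrices uniformly and apply Zoutendijk's theorem (see [4], [5] and [6, Section 3.2]). Those uniform bounds depend on uniform convexity. The usual treatment of general convex functions follows Powell's analysis of BFGS [7], which Ding, Jin, Yang and Zhou [8] recently made quantitative through a trace and determinant potential. The Perry–Shanno method was studied further by Han, Liu and Yin [9] and by Dai [10]. We have not been able to consult these two papers, and we claim no novelty for the convergence of that method.

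We prove both theorems of [1] by a single argument, which needs no inverse matrix, trace, determinant, product of steplengths or Zoutendijk theorem. It also ignores the switching rule. Hence the unmodified method converges whenever $f$ is convex, with Lipschitz gradient, on a bounded level set, a fact we have not found in the literature. The hypotheses are those of [1], with one condition that is used tacitly there made explicit (H1(iii) below).

Two ingredients are classical: bounding an angle by a ratio of eigenvalues, and Powell's idea of playing the Wolfe curvature condition against the summability of the decreases in $f$. Our contribution is to combine them into the one-step inequality (3.5).

## 2. Derivation of the angle estimate

Write $f_k=f(x_k)$, $g_k=g(x_k)$ and

$$\delta_k=x_{k+1}-x_k,\quad \gamma_k=g_{k+1}-g_k,\quad p_k=\delta_k^{\mathrm T}\gamma_k,\quad R_k=f_{k+1}-f_k-g_k^{\mathrm T}\delta_k .$$

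Both update formulas in [1] have the form

$$H_{k+1}=\frac{p_k}{\|\gamma_k\|^2}\Big(I-\frac{\delta_k\gamma_k^{\mathrm T}}{p_k}\Big)\Big(I-\frac{\gamma_k\delta_k^{\mathrm T}}{p_k}\Big)+\frac{\delta_k\delta_k^{\mathrm T}}{r_k}. \tag{2.1}$$

The choice $r_k=2R_k$ gives the memoryless non-quasi-Newton formula [1, (2.8)], and $r_k=p_k$ gives the Perry–Shanno formula. Let $\theta_k$ be the angle between the search direction $d_k$ and $-g_k$.

**Theorem 2.1** *If $0<r_k\le 2p_k$, then $H_{k+1}$ is positive definite. If also $g_{k+1}\neq0$ and $d_{k+1}$ is either $-H_{k+1}g_{k+1}$ or $-g_{k+1}$, then*

$$\cos^2\theta_{k+1}\ \ge\ \frac{r_k\,p_k}{36\,\|\gamma_k\|^2\|\delta_k\|^2}. \tag{2.2}$$

**Proof** Drop the indices. For a unit vector $z$ put $w=(\delta^{\mathrm T}z/p)\gamma$. By (2.1),

$$z^{\mathrm T}Hz=\frac{p}{\|\gamma\|^2}\Big(\|z-w\|^2+\frac pr\|w\|^2\Big).$$

Since $p/r\ge\frac12$ and $\|z-w\|+\|w\|\ge1$, the bracket is at least $\frac14$. Both $\|z\|$ and $\|w\|$ are at most $\chi=\|\delta\|\|\gamma\|/p$, so the bracket is at most $(4+p/r)\chi^2\le 9\chi^2p/r$. Thus the eigenvalues of $H$ lie between $p/(4\|\gamma\|^2)$ and $9\|\delta\|^2/r$. For $d=-Hg$ it follows that

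$$\cos^2\theta=\frac{g^{\mathrm T}Hg}{\|g\|^2}\cdot\frac{g^{\mathrm T}Hg}{\|Hg\|^2}\ \ge\ \frac{p}{4\|\gamma\|^2}\cdot\frac{r}{9\|\delta\|^2}.$$

This lower bound is at most $1$, so it also holds for $d=-g$. □

## 3. Global convergence of the memoryless non-quasi-Newton method

Let $D=\{x\in R^n: f(x)\le f(x_1)\}$. The first set of assumptions is as follows.

**H1** (i) $f\in C^2$ and $D$ is bounded.

(ii) There are $M\ge m>0$ such that the Hessian $G$ satisfies $m\|u\|^2\le u^{\mathrm T}G(x)u\le M\|u\|^2$ for all $x\in D$ and $u\in R^n$.

(iii) Each segment $[x_k,x_{k+1}]$ lies in $D$.

Condition (iii) is automatic when $D$ is convex. It is not listed in [1], but the proof of Lemma 3.1 there applies (ii) along these segments. Without it the method can be undefined (Remark 5.2).

Fix $0<\beta<\sigma<1$. The Wolfe conditions on a step $\delta_k=\lambda_kd_k$, $\lambda_k>0$, can be written as

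$$f_k-f_{k+1}\ge\beta\,(-g_k^{\mathrm T}\delta_k),\qquad p_k\ge(1-\sigma)(-g_k^{\mathrm T}\delta_k). \tag{3.1}$$

Such a step exists when $d_k$ is a descent direction and $f\in C^1$ is bounded below [6, Lemma 3.1]. We study the following iteration.

**Step 1.** Given $x_1$, put $d_1=-g_1$ and $k=1$.

**Step 2.** Stop if $g_k=0$. Otherwise take $x_{k+1}=x_k+\lambda_kd_k$ satisfying (3.1).

**Step 3.** Either restart with $d_{k+1}=-g_{k+1}$, or choose $r_k\in\{2R_k,p_k\}$ and put $d_{k+1}=-H_{k+1}g_{k+1}$. Increase $k$ by one and return to Step 2.

The choices in Step 3 are arbitrary. *Method A* of [1] always takes $r_k=2R_k$, and restarts when $-g_k^{\mathrm T}d_k\le\varepsilon$, where $\varepsilon$ is a tolerance. We assume throughout that no $g_k$ vanishes. If the stopping test is $\|g_k\|\le\varepsilon$ with $\varepsilon>0$, our conclusions say that it is met after finitely many steps.

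The only property of $f$ that we need, besides a lower bound, is that for some constant $K>0$ every step satisfies

$$\|\gamma_k\|^2/K\ \le\ R_k\ \le\ p_k . \tag{3.2}$$

**Lemma 3.1** *Under H1, (3.2) holds with $K=2M^2/m$.*

**Proof** With $G_\tau=G(x_k+\tau\delta_k)$ we have

$$\gamma_k=\int_0^1G_\tau\delta_k\,\mathrm d\tau,\qquad R_k=\int_0^1(1-\tau)\,\delta_k^{\mathrm T}G_\tau\delta_k\,\mathrm d\tau .$$

Hence $\|\gamma_k\|\le M\|\delta_k\|$ and $\frac m2\|\delta_k\|^2\le R_k\le p_k$. □

**Theorem 3.2** *Let $f\in C^1$ be bounded below, and suppose that every step satisfies (3.2). Then the iteration is well defined and $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof** Suppose that $d_k$ is a descent direction, as $d_1$ is. Then $p_k>0$ by (3.1), so $\gamma_k\ne0$. By (3.2), both choices of $r_k$ satisfy $0<\|\gamma_k\|^2/K\le r_k\le2p_k$. Theorem 2.1 shows that $d_{k+1}$ is again a descent direction, and that

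$$\cos^2\theta_{k+1}\ge\frac{p_k}{36K\|\delta_k\|^2}. \tag{3.3}$$

Since $-g_k^{\mathrm T}\delta_k=\|g_k\|\|\delta_k\|\cos\theta_k$, the two conditions in (3.1) give

$$\frac{p_k}{\|\delta_k\|^2}\ \ge\ (1-\sigma)\frac{\|g_k\|^2\cos^2\theta_k}{-g_k^{\mathrm T}\delta_k}\ \ge\ \beta(1-\sigma)\frac{\|g_k\|^2\cos^2\theta_k}{f_k-f_{k+1}}. \tag{3.4}$$

Therefore, with $C=36K/(\beta(1-\sigma))$,

$$\cos^2\theta_{k+1}\ \ge\ \frac{\|g_k\|^2}{C\,(f_k-f_{k+1})}\,\cos^2\theta_k . \tag{3.5}$$

The sequence $\{f_k\}$ decreases and is bounded below, so $f_k-f_{k+1}\to0$. If $\liminf\|g_k\|>0$, then (3.5) gives $\cos^2\theta_{k+1}\ge2\cos^2\theta_k>0$ for all large $k$. This is impossible, because $\cos^2\theta_k\le1$. □

**Theorem 3.3** ([1, Theorem 3.3]) *Under H1, Method A satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof** Since $D$ is compact, $f$ is bounded below. Apply Lemma 3.1 and Theorem 3.2. □

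## 4. The hybrid method and convex functions

The hybrid *Method B* of [1] takes $r_k=2R_k$ when $R_k/\|\delta_k\|^2>\varepsilon_1\|g_k\|^\alpha/p_k$, where $\alpha,\varepsilon_1>0$, and $r_k=p_k$ otherwise. It is thus another instance of Steps 1–3. It is analysed in [1] under the following assumptions, with $f\in C^2$ in place of $f\in C^1$.

**H2** (i) $f\in C^1$, the level set $D$ is bounded and convex, and $f$ is convex on $D$.

(ii) $g$ is Lipschitz continuous on $D$.

It remains only to verify (3.2). For smooth convex functions on all of $R^n$ this is a standard inequality [11, Theorem 2.1.5]. On a convex subset it can fail with the given Lipschitz constant, as Drori showed [12]. We therefore include the usual proof, localized as in [12, Theorem 3.1].

**Lemma 4.1** *Under H2, (3.2) holds for some $K>0$.*

**Proof** By convexity, $p_k-R_k=f_k-f_{k+1}-g_{k+1}^{\mathrm T}(x_k-x_{k+1})\ge0$.

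The points $x_{k+1}$ lie in the compact set $\{f\le f_2\}$, which is contained in the open set $\{f<f_1\}\subset D$. Also $\|\gamma_k\|\le2\max_D\|g\|$. So we can fix a Lipschitz constant $L$ of $g$ on $D$ so large that $z_k=x_{k+1}-\gamma_k/L\in D$ for every $k$. Convexity and the Lipschitz condition give

$$f_k+g_k^{\mathrm T}\Big(\delta_k-\frac{\gamma_k}{L}\Big)\ \le\ f(z_k)\ \le\ f_{k+1}-\frac{g_{k+1}^{\mathrm T}\gamma_k}{L}+\frac{\|\gamma_k\|^2}{2L}.$$

Rearranging yields $R_k\ge\|\gamma_k\|^2/(2L)$, so $K=2L$ will do. □

**Theorem 4.2** *Under H2, every instance of Steps 1–3 satisfies $f_k\to\min f$ and $\|g_k\|\to0$. This applies to Method B, which gives [1, Theorem 4.2], and also to Method A.*

**Proof** Lemma 4.1 and Theorem 3.2 give $\liminf\|g_k\|=0$. By convexity, $f_k-\min f\le\|g_k\|\operatorname{diam}D$, so the decreasing sequence $\{f_k\}$ tends to $\min f$. Every cluster point of the bounded sequence $\{x_k\}$ is then a minimizer, and hence $g_k\to0$. □

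## 5. Concluding remarks

**Remark 5.1** Under the assumptions of Theorem 3.2, inequality (3.5) also gives a rate. Multiplying its first $k$ instances and using $\cos\theta_1=1$, we get $\prod_{j\le k}\|g_j\|^2\le C^k\prod_{j\le k}(f_j-f_{j+1})$. By the arithmetic–geometric mean inequality,

$$\min_{1\le j\le k}\|g_j\|^2\le\frac{C\,(f_1-\inf f)}{k}.$$

If $f$ is convex and bounded below and $g$ is $L$-Lipschitz on all of $R^n$, the computation in Lemma 4.1 applies with this $L$. Then $C=72L/(\beta(1-\sigma))$, independently of $n$. A bound of the same order for full BFGS is proved in [8].

**Remark 5.2** Condition H1(iii) cannot simply be omitted. Let $n=1$ and $x_1=0$. Take a smooth $f$ that equals $10x^2-x$ for $x\le0.2$, equals $20(x-1)^2+x-2$ for $x\ge0.7$, and is positive in between. Then $D=[0,0.1]\cup[0.75,1.2]$, and H1(i) and (ii) hold. The step from $x_1=0$ to $x_2=1$ satisfies (3.1), but $R_1=0$. So the non-quasi-Newton matrix $H_2$ does not exist.
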